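# Influence Cross-Validation for Choosing the Regularization Parameter with Arbitrary Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_\lambda$ be the Tikhonov regularized solution of a linear inverse problem. We construct a rule for choosing $\lambda$ from the influence of the data on $f_\lambda$, and prove a finite sample oracle inequality with leading constant close to 1. The loss can be the prediction error or the error in the regularizing norm. The rule uses no noise level. We assume only that the error distribution is unchanged when the signs of given blocks of errors are reversed. The errors may therefore have unequal variances, no moments, and any dependence within a block. There is no condition on the solution or on the decay of the eigenvalues, but the values of $\lambda$ searched must have small leverage, which can be checked from the design. For the prediction error, a norm penalty and any nonsingular design, this condition is also necessary: the best leading constant attainable by any rule tends to 1 if and only if the leverage tends to 0. Finally, for polynomially decaying eigenvalues and balanced leverages, we remove the symmetry assumption. The rule is then asymptotically optimal, over a wide interval of $\lambda$, for linear error processes with bounded fourth moments and an unknown, well conditioned, short range covariance.

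*Subject Classifications:* 65J20, 62G08, 65D10

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is observed through $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, where the $L_i$ are bounded linear functionals. Write $Lf=(L_1f,\dots,L_nf)^T$. The Tikhonov regularized solution $f_\lambda$ minimizes

$$n^{-1}\|Lf-y\|^2+\lambda\|Pf\|_W^2. \tag{1.1}$$

Here $P$ is an orthogonal projection, possibly $I$, with a finite dimensional null space on which $L$ is injective. The influence matrix is defined by $A(\lambda)y=Lf_\lambda$.

One would like a choice of $\lambda$ that needs no information about the errors, gives nearly the smallest error in the solution, and rarely fails. With this aim, Lukas [14] stabilized generalized cross-validation (GCV) by adding an approximation of the total influence $\sum_k\|Pf_\lambda-Pf_\lambda^{[k]}\|_W^2$, where $f_\lambda^{[k]}$ omits the $k$th point. For independent errors with a common variance and bounded fourth moments, his criterion consistently estimates a 'strong robust risk'. Correlated errors are considered in [15]. However, that risk measures the bias in the prediction norm, so it is not the error of the solution. The approximation also averages over the data points, and so ignores where the noise is large.

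We keep the individual influences, and use them to define a rule $\hat\lambda$ called influence cross-validation (ICV). Let $R(\lambda)$ be the realized squared error, in the prediction norm, the $W$ norm or an intermediate norm. Suppose the error distribution is invariant under sign changes of known blocks, which may be single points. Suppose also that any $m$ blocks have joint leverage at most $\delta^4$ for each of $M$ candidate parameters, where $\delta$ is below an absolute constant. Our main result (Theorem 3.1) is that, with probability at least $1-16M^2e^{-m/2}$,

$$R(\hat\lambda)\le(1+C\delta)R(\lambda)+C\delta^{-3}H_\lambda(\varepsilon)^2\quad\text{for every candidate }\lambda. \tag{1.2}$$

The constant $C$ is absolute. The remainder $H_\lambda(\varepsilon)$ measures the joint influence of about $m$ blocks of errors on $f_\lambda$, plus a term that has the square root of the leverage as a factor. For a geometric grid over a polynomial range, with $\delta$ and the confidence level fixed, $m$ can be of order $\log\log n$. The theorem also covers a choice among different spectral methods.

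For the prediction error, asymptotic optimality was proved for GCV by Li [13], for heteroscedastic errors by Andrews [1], and for clustered errors by Xu and Huang [19]. Arlot [2] gave finite sample heteroscedastic results for regressograms. All of these need moment conditions. For the solution error, the oracle inequalities with leading constant near 1 in [5, 6, 9] assume Gaussian white noise of known level, and [10] allows the level to be unknown. It is noted in [9] that the bound there can be poor for ordinary Tikhonov regularization.

The closest work is that of Spokoiny and Willrich [16], who use a bootstrap to calibrate a Lepskii-type rule for Gaussian errors with unknown variances. They need conditions on the bias of a presmoother, and their payment for adaptation can be as large as the oracle risk. We know of no earlier bound for the solution error with leading constant near 1 that is uniform over all independent symmetric errors.

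Rules that ignore the noise level cannot converge for worst case errors [4], so they are usually analysed under spectral conditions on the noise [12]. Inequality (1.2) needs no such condition. For *every* error vector, it holds for all but a small fraction of the sign patterns of that vector.

Section 2 introduces the influence measures and Section 3 proves (1.2). Section 4 gives lower bounds. For the prediction error, $P=I$ and any nonsingular design, Theorem 4.1 shows that a leading constant near 1 is possible exactly when the leverage is small. Theorems 4.2 and 4.3 show that both parts of the remainder are needed in general. Section 5 proves asymptotic optimality for regular problems with short range correlated errors, which need not be symmetric or stationary.

The constants have not been optimized, and we make no claim about numerical performance in small samples. We also do not determine the exact rate at which the best leading constant tends to 1.

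## 2 Regularized solutions, loss functions and influence

Let $g=Lf_0$. The matrix $A(\lambda)$ is the identity on $L(\ker P)$. On the orthogonal complement it has orthonormal eigenvectors $\phi_i$ with eigenvalues $\bar\lambda_i/(\bar\lambda_i+\lambda)$, where $\phi_i$ and $\bar\lambda_i\ge0$ do not depend on $\lambda$ (see [14]). The vector $g$ is orthogonal to each $\phi_i$ with $\bar\lambda_i=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

A *filter with scale* $\lambda\in(0,\infty)$ is a function $h$ satisfying $0\le h(t)\le\min\{1,t/\lambda\}$. This includes Tikhonov regularization, $h(t)=t/(t+\lambda)$, as well as iterated Tikhonov regularization, spectral cut-off and Landweber iteration. Let $A_h\phi_i=h(\bar\lambda_i)\phi_i$, with $A_h=I$ on $L(\ker P)$. In the Tikhonov case we write $\lambda$ in place of $h$, and $\lambda=\infty$ denotes the zero filter, to which any finite scale can be assigned.

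Fix $\nu\in[0,1]$. Let $N\phi_i=\bar\lambda_i^{-\nu/2}\phi_i$ if $\bar\lambda_i>0$, and let $N$ vanish on the other $\phi_i$ and on $L(\ker P)$. The loss function is

$$R(h)=\|N(A_hy-g)\|^2,$$

which is $n$ times the loss $R_\nu$ of [14]. For $\nu=0$ and $\nu=1$, adding a nonnegative term independent of $\lambda$ turns $R(\lambda)$ into $\|Lf_\lambda-Lf_0\|^2$ and $n\|Pf_\lambda-Pf_0\|_W^2$, respectively. Hence (1.2) carries over to these losses.

Let $\Pi_1,\dots,\Pi_q$ be mutually orthogonal projections with sum $I$, called *blocks*. Usually they select single coordinates or groups of coordinates. We call the errors *sign-symmetric* if $\sum_k\xi_k\Pi_k\varepsilon$ has the same distribution as $\varepsilon$ for every $\xi\in\{-1,1\}^q$. This holds if the blocks $\Pi_k\varepsilon$ are independent and symmetric. It also holds for any additive noise if the polarity of each measurement is randomized, independently of the noise, and then undone.

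Fix an integer $m\ge1$ and put $\Pi_J=\sum_{k\in J}\Pi_k$. The *leverage* of a positive semidefinite matrix $Y$ is

$$\operatorname{lev}(Y)=\max_{|J|\le m}\|\Pi_JY\Pi_J\|.$$

For single points, $\operatorname{lev}(A)$ lies between $\max_i a_{ii}$ and $m\max_i a_{ii}$.

By the leaving-out-one lemma, $Lf_\lambda-Lf_\lambda^{[k]}$ is the $k$th column of $A$ multiplied by a residual. This suggests the following definitions. For a matrix $T$ and a vector $z$, let $\Gamma$ be the Gram matrix of the vectors $T\Pi_kz$, and set

$$\tau(T,z)^2=\operatorname{tr}\Gamma,\qquad \omega(T,z)^2=\max\{\operatorname{tr}(\Gamma X):X\succeq0,\ X_{kk}\le1,\ \operatorname{tr}X\le m\}.$$

When $T=NA$ and $z$ is a residual, $\tau^2$ is a version of the total influence in [14], before averaging. The *joint influence* $\omega$ satisfies

$$\Big\|\sum_kt_kT\Pi_kz\Big\|\le\omega(T,z)\quad\text{if }\max_k|t_k|\le1\text{ and }\|t\|^2\le m, \tag{2.1}$$

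as one sees by taking $X=tt^T$. For $m=1$, $\omega^2$ is the largest eigenvalue of $\Gamma$, as in Cook's local influence [7].

**Lemma 2.1** *(a) The functions $\tau(T,\cdot)$ and $\omega(T,\cdot)$ are seminorms, are invariant under sign changes of blocks, and satisfy $\|\Gamma\|\le\omega^2\le m\|\Gamma\|\le m\tau^2$.*

*(b) If $S^TS\preceq c\,T^TT$, then $\tau(S,z)^2\le c\,\tau(T,z)^2$ and $\omega(S,z)^2\le c\,\omega(T,z)^2$.*

*(c) Both $\tau(T,z)^2$ and $\omega(T,z)^2$ are at most $\operatorname{lev}(T^TT)\|z\|^2$.*

**Proof.** If $Y$ has columns $T\Pi_kz$, then $\tau=\|Y\|_F$ and $\omega=\max_X\|YX^{1/2}\|_F$. Parts (a) and (b), and part (c) for $\tau$, follow directly.

For $\omega$, write $Y=Y_0Z$, where $Z=\operatorname{diag}(\|\Pi_kz\|)$ and the $k$th column of $Y_0$ is $T\Pi_kz/\|\Pi_kz\|$, or zero if $\Pi_kz=0$. Write $X=D^{1/2}X_0D^{1/2}$, where $D=\operatorname{diag}(X_{kk})$ and $X_0\succeq0$ has diagonal entries at most 1. Since $D$ and $Z$ commute,

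$$\operatorname{tr}(YXY^T)\le\|Y_0DY_0^T\|\operatorname{tr}(ZX_0Z)\le\Big\|\sum_kX_{kk}T\Pi_kT^T\Big\|\,\|z\|^2.$$

The diagonal of $X$ is a convex combination of indicators of sets $J$ with $|J|\le m$. Since $\|T\Pi_JT^T\|=\|\Pi_JT^TT\Pi_J\|$, the result follows. $\square$

We need a theorem of Talagrand [17]: if $\xi$ is uniform on $\{-1,1\}^q$ and $\mathcal A$ is a nonempty subset of this cube, then

$$E\exp\{\operatorname{dist}(\xi,\operatorname{conv}\mathcal A)^2/8\}\le1/\Pr(\mathcal A). \tag{2.2}$$

The idea of combining (2.2) with both constraints in (2.1) is taken from [8].

**Lemma 2.2** *Let $\varepsilon$ be sign-symmetric. For a fixed matrix $T$ and vector $w$, each of the inequalities*

$$\big|\,\|T\varepsilon\|-\tau(T,\varepsilon)\big|\le5\omega(T,\varepsilon),\qquad |w^TT\varepsilon|\le6\|w\|\,\omega(T,\varepsilon)$$

*holds with probability at least $1-4e^{-m/2}$.*

**Proof.** By conditioning, we may take $\varepsilon=\sum_k\xi_k\Pi_kz$ with $z$ fixed and $\xi$ uniform. Then $\tau$ and $\omega$ are constants. The function $p(t)=\|\sum_kt_kT\Pi_kz\|$ is convex, has Lipschitz constant at most $\omega$, and satisfies $Ep(\xi)^2=\tau^2$.

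If $\operatorname{dist}(\xi,\operatorname{conv}\mathcal A)\le2\sqrt m$, then $\xi=\zeta+2t$ with $\zeta\in\operatorname{conv}\mathcal A$ and $t$ as in (2.1). Hence (2.2) gives

$$\Pr(\mathcal A)\Pr\big(p(\xi)>\max\nolimits_{\mathcal A}p+2\omega\big)\le e^{-m/2}.$$

Let $\mu$ be a median of $p(\xi)$. Taking $\mathcal A=\{p\le\mu\}$ and then $\mathcal A=\{p<\mu-2\omega\}$, we get $\Pr(|p-\mu|>2\omega)\le4e^{-m/2}$.

Reversing $\xi_k$ decreases $p$ by at most twice the modulus of the $k$th component of a subgradient at $\xi$. The Efron–Stein inequality therefore gives $\operatorname{var}p\le2\omega^2$. Both $\mu$ and $\tau$ lie within one standard deviation of $Ep$, so $|\mu-\tau|\le3\omega$. This proves the first inequality.

For the second, apply the first to the row vector $w^TT$. Its Gram matrix has rank at most one, so $\tau(w^TT,\varepsilon)\le\omega(w^TT,\varepsilon)\le\|w\|\,\omega(T,\varepsilon)$. $\square$

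## 3 Influence cross-validation method

Let $\mathcal H$ be a set of $M$ filters whose smallest scale is $\lambda_0$, and put

$$a=\operatorname{lev}(A(\lambda_0)).$$

Fix an accuracy parameter $\delta\in(0,1)$. For $h\in\mathcal H$ with scale $\lambda$, define

$$T=NA_h,\qquad G=I-(I-A(\lambda))(I-A_h),\qquad r=(I-G)y,\qquad d=\operatorname{lev}(T^2).$$

We display the dependence on $h$ only when needed. For Tikhonov regularization, $r=(I-A)^2y$. The second factor $I-A$ allows the signal left in $r$ to be bounded by the bias in the strong norm.

The squared bias is

$$b^2=\|N(I-A_h)g\|^2=\|Ng\|^2-g^TN^2(2A_h-A_h^2)g.$$

Only the last term depends on $h$. To estimate it stably, we discard the components on which $h<\delta$. Let

$$\chi(x)=(2-x)1_{\{x\ge\delta\}},\qquad \beta(x)=x\chi(x),\qquad S=N\beta(A_h)^{1/2}.$$

Our estimate of that term is $\|Sy\|^2-\tau(S,r)^2$. As in cross-validation, the subtraction approximately cancels the products of errors from the same block. We estimate the variance by the total influence $\tau(T,r)^2$. To guard against fluctuations in these estimates, we use the seminorms

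$$\rho(z)=\tau(G,z)+5\omega(G,z),\qquad H_h(z)=5\omega(T,z)+12\sqrt d\,\rho(z). \tag{3.1}$$

The ICV choice $\hat h$ is a minimizer over $\mathcal H$ of

$$U(h)=\tau(S,r)^2-\|Sy\|^2+\tau(T,r)^2+12\delta^{-3}H_h(r)^2. \tag{3.2}$$

The use of squared residuals for unknown variances is classical [18], and penalties for the fluctuation of a risk estimate come from [5, 9]. Sign randomization with estimated errors is used in [3] to construct confidence regions.

In the analysis we write

$$v=\tau(T,\varepsilon)^2,\qquad \omega=\omega(h)=\omega(T,\varepsilon),\qquad Q(h)=b^2+v.$$

Thus $Q(h)$ is the average of $R(h)$ over all sign changes of the blocks of $\varepsilon$. In this section and the next, $C$ denotes absolute constants.

**Theorem 3.1** *There is an absolute constant $\delta_0>0$ such that the following holds. Let $\nu\in[0,1]$, $\delta\le\delta_0$ and $a\le\delta^4$. For every $f_0\in W$ and every sign-symmetric $\varepsilon$, with probability at least $1-16M^2e^{-m/2}$,*

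$$R(\hat h)\le(1+C\delta)\min\{R(h),Q(h)\}+C\delta^{-3}H_h(\varepsilon)^2\quad\text{for all }h\in\mathcal H. \tag{3.3}$$

We separate the deterministic part of the proof, since it is used again in Section 5. Define the nonrandom vectors

$$w_h=N(I-A_h)g,\qquad w_{hh'}=N\chi(A_h)(I-\beta(A_{h'}))g.$$

**Lemma 3.1** *Let $\delta\le\delta_0$ and $a\le\delta^4$. Suppose that for each $h\in\mathcal H$, with $s=\delta^2\sqrt v$, the vector $\varepsilon$ satisfies*

$$\begin{aligned}
\big|\,\|T\varepsilon\|-\tau(T,\varepsilon)\big|&\le5\omega+s,\\
\big|\,\|S\varepsilon\|-\tau(S,\varepsilon)\big|&\le\sqrt{2/\delta}\,(5\omega+s),\\
\sqrt d\,\|G\varepsilon\|&\le\sqrt d\,\rho(\varepsilon)+s,\\
|w^TT\varepsilon|&\le(6\omega+s)\|w\|\quad\text{for }w=w_h\text{ and }w=w_{hh'},\ h'\ne h.
\end{aligned} \tag{3.4}$$

*Then, for all $h\in\mathcal H$,*

$$R(\hat h)\le(1+C\delta)Q(h)+C\delta^{-3}H_h(\varepsilon)^2, \tag{3.5}$$

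$$|R(h)-Q(h)|\le C\delta Q(h)+C\delta^{-1}\omega(h)^2. \tag{3.6}$$

**Proof.** We have $R-Q=\|T\varepsilon\|^2-v-2w_h^TT\varepsilon$ and $\|w_h\|=b$. So (3.6) follows from the first and last lines of (3.4) and the inequality $2xx'\le\delta x^2+x'^2/\delta$.

A filter satisfies $h(t)\le(t/\lambda)^\nu$ and $h(t)\le2t/(t+\lambda)$. Also $(1+t/\lambda)^{-2}\le(\lambda/t)^\nu$. Comparing eigenvalues, we obtain

$$T^2\preceq2\lambda^{-\nu}A(\lambda),\quad G^2\preceq3A(\lambda),\quad S^2\preceq(2/\delta)T^2,\quad \|(I-G)g\|^2\le\lambda^\nu b^2. \tag{3.7}$$

In particular, $d\le2a\lambda^{-\nu}$.

*Step 1: replacing errors by residuals.* Put $u=r-\varepsilon=(I-G)g-G\varepsilon$ and $D=\sqrt d\,\|u\|$. By Lemma 2.1(c) and (3.7), for small $\delta_0$,

$$\tau(T,u)\le D,\qquad \omega(T,u)\le D,\qquad \rho(u)\le6\sqrt{3a}\,\|u\|\le\|u\|/2.$$

From (3.4) and (3.7),

$$D\le\sqrt{2a}\,b+\sqrt d\,\rho(\varepsilon)+s\le\sqrt d\,\rho(\varepsilon)+2\delta^2\sqrt Q.$$

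Since $\sqrt d\,\rho(\varepsilon)\le\sqrt d\,\rho(r)+D/2$, it follows that

$$D\le2\sqrt d\,\min\{\rho(\varepsilon),\rho(r)\}+4\delta^2\sqrt Q.$$

Let $Z=5\omega+s+D$. Then $Z\le5\omega(T,r)+s+6D$ and $H_h(r)\le H_h(\varepsilon)+11D$. Therefore

$$Z\le H_h(r)+25\delta^2\sqrt Q,\qquad H_h(r)\le3H_h(\varepsilon)+44\delta^2\sqrt Q. \tag{3.8}$$

*Step 2: expanding the criterion.* Let $\tilde b^2=\|Ng\|^2-\|Sg\|^2$. The definition of $\beta$ gives $b\le\tilde b\le b/(1-\delta)$. By (3.4) and (3.7), the numbers $\tau(S,r)$ and $\|S\varepsilon\|$ differ by at most $\sqrt{2/\delta}\,Z$, and their sum is at most $\sqrt{2/\delta}\,(2\sqrt v+Z)$. Hence

$$\big|\tau(S,r)^2-\|S\varepsilon\|^2\big|\le\delta v+(4\delta^{-3}+2\delta^{-1})Z^2.$$

Similarly, $|\tau(T,r)^2-v|\le Z(2\sqrt v+Z)\le\delta v+2\delta^{-1}Z^2$. Expanding $\|Sy\|^2$ in (3.2), we get

$$U(h)+\|Ng\|^2=Q-2g^TS^2\varepsilon+12\delta^{-3}H_h(r)^2+e_h, \tag{3.9}$$

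where $|e_h|\le C\delta Q+(4\delta^{-3}+4\delta^{-1})Z^2$.

*Step 3: the cross term.* The term $g^TS^2\varepsilon$ need not be small, but only its differences matter. The identity $\beta-\beta'=\beta(1-\beta')-\beta'(1-\beta)$ gives

$$g^T(S_h^2-S_{h'}^2)\varepsilon=w_{hh'}^TT_h\varepsilon-w_{h'h}^TT_{h'}\varepsilon.$$

Since $0\le\chi\le2$ and $(1-\beta)^2\le1-\beta$ on $[0,1]$, we have $\|w_{hh'}\|\le2\tilde b_{h'}\le3b_{h'}$. So, for $h'\ne h$,

$$2|w_{hh'}^TT_h\varepsilon|\le8b_{h'}Z_h\le\delta Q(h')+16\delta^{-1}Z_h^2. \tag{3.10}$$

*Step 4: comparison.* Insert (3.9) and (3.10) into $U(\hat h)\le U(h)$. For each of the two filters, the total coefficient of $Z^2$ is at most $4\delta^{-3}+20\delta^{-1}\le5\delta^{-3}$. By (3.8), $Z^2\le2H_h(r)^2+C\delta^4Q$. Thus

$$(1-C\delta)Q(\hat h)+2\delta^{-3}H_{\hat h}(r_{\hat h})^2\le(1+C\delta)Q(h)+22\delta^{-3}H_h(r_h)^2.$$

From (3.6), (3.8) and $5\omega\le Z$, for small $\delta_0$ we also have

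$$R(\hat h)\le(1+C\delta)Q(\hat h)+2\delta^{-3}H_{\hat h}(r_{\hat h})^2.$$

These two inequalities and the second bound in (3.8) give (3.5). $\square$

**Proof of Theorem 3.1.** There are $M(M+3)\le4M^2$ inequalities in (3.4). By Lemma 2.2, Lemma 2.1(b) and (3.7), each holds with probability at least $1-4e^{-m/2}$, even with $s=0$. When all of them hold, (3.5) and (3.6) give (3.3). $\square$

For Tikhonov regularization the comparison extends to a continuum of parameters. Given a finite set $\Lambda\subset(0,\infty]$, let $\bar\Lambda$ be the union of the intervals $[\lambda/(1+\delta),\lambda]$, $\lambda\in\Lambda$. Write $\mu_1(\lambda)=n^{-1}\operatorname{tr}A(\lambda)$.

**Corollary 3.1** *Apply ICV to Tikhonov regularization on $\Lambda$, under the assumptions of Theorem 3.1. With the probability stated there, (1.2) holds for all $\lambda\in\bar\Lambda$. Suppose further that either*

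*(a) $\nu=0$ and $P=I$, or*

*(b) $A(\lambda)$ is circulant, the blocks are single points and $m^2\mu_1(\lambda_0)\le\delta^4$.*

*Then, on the same event,*

$$R(\hat\lambda)\le\inf_{\lambda\in\bar\Lambda}\{(1+C\delta)R(\lambda)+C\delta^{-3}\omega(\lambda)^2\}\quad\text{and}\quad R(\hat\lambda)\le C\delta^{-3}m\min_{\lambda\in\Lambda}Q(\lambda). \tag{3.11}$$

**Proof.** Let $\lambda'\in\Lambda$ and $\lambda'/(1+\delta)\le\lambda\le\lambda'$. The eigenvalues of $A(\lambda)-A(\lambda')$ are nonnegative, and at most $\delta$ times the corresponding eigenvalues of both $A(\lambda')$ and $I-A(\lambda')$. With the right-hand sides evaluated at $\lambda'$, this gives

$$\big|\sqrt{R(\lambda)}-\sqrt{R(\lambda')}\big|\le\delta(b+\|T\varepsilon\|)\le C\delta(\sqrt Q+\omega).$$

Together with (3.6), we obtain

$$Q(\lambda')\le(1+C\delta)R(\lambda)+C\delta^{-1}\omega(\lambda')^2. \tag{3.12}$$

By Lemma 2.1(b), $\omega(\lambda)$ and $H_\lambda(\varepsilon)$ are nonincreasing in $\lambda$. The first claim now follows from (3.5).

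In case (a), $G^2\preceq4T^2$ and $d\le2\delta^4$. In case (b), $T$ and $G$ are circulant, so

$$v=n^{-1}\|\varepsilon\|^2\operatorname{tr}T^2,\qquad d\le mn^{-1}\operatorname{tr}T^2,\qquad \rho(\varepsilon)^2\le36m\,\tau(G,\varepsilon)^2\le108m\mu_1\|\varepsilon\|^2.$$

In both cases $H_\lambda(\varepsilon)\le C\omega+C\delta^2\sqrt v$ on $\Lambda$. Now use (3.5), (3.12) and $\omega^2\le mv$. $\square$

Case (b) covers periodic deconvolution on a uniform grid in the solution norm, however ill-posed. The second bound in (3.11) has no additive term, and holds, for example, for independent Cauchy errors with arbitrary scales.

The quantities $\omega(\cdot,r)^2$ in (3.2) are values of semidefinite programs. The maxima over $J$ can be avoided by defining $a$ and $d$ with $m\max_k\|\Pi_kY\Pi_k\|$ in place of $\operatorname{lev}(Y)$. The proofs in this section are then unchanged.

## 4 Lower bounds for arbitrary rules

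In this section we consider Tikhonov regularization with $P=I$. The set $\Lambda$ has $M\ge2$ elements, contains $\infty$, and has smallest element $\lambda_0$. A rule is any measurable, possibly randomized, choice $\hat\lambda\in\Lambda$. We take $m\ge8\log(4M)$, so that $m\ge17$ and the failure probability in Theorem 3.1 is at most $e^{-m/4}$.

### 4.1 Necessity of small leverage

Consider the inequality

$$R(\hat\lambda)\le\min_{\lambda\in\Lambda}\{KR(\lambda)+K'\omega(\lambda)^2\}. \tag{4.1}$$

Let $K^*$ be the infimum of those $K$ for which some rule and some finite $K'$ satisfy (4.1), with probability at least $1-e^{-m/4}$, for every $f_0$ and every sign-symmetric $\varepsilon$.

**Theorem 4.1** *Let $\nu=0$ and suppose that all $\bar\lambda_i>0$. For every such design and every system of blocks, $K^*\ge1+a/5$. If $a\le\delta_0^4$, then $K^*\le1+Ca^{1/4}$. Hence, along any sequence of these problems, $K^*\to1$ if and only if $a\to0$.*

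**Proof.** The upper bound is Corollary 3.1(a) with $\delta=a^{1/4}$.

For the lower bound, let $A=A(\lambda_0)$ and $j=\lfloor m/4\rfloor$, so that $m\le5j$. The function $J\mapsto\|A^{1/2}\Pi_JA^{1/2}\|$ is subadditive. Hence there is a unit vector $z$, supported on at most $j$ blocks, with $z^TAz\ge a/5$.

First take $g=0$ and $\varepsilon=\sum_k\xi_k\Pi_kz$, with $\xi$ uniform. The right-hand side of (4.1) vanishes at $\lambda=\infty$, while $R(\lambda)>0$ for finite $\lambda$. So (4.1) forces $\hat\lambda=\infty$. Since $y=z$ has probability at least $2^{-j}$, the rule applied to the data $z$ selects $\infty$ with probability at least $1-2^je^{-m/4}>1/2$.

Now take $g=z$ and $\varepsilon=0$, which is possible because $L$ is onto. With positive probability, both $\hat\lambda=\infty$ and (4.1) hold. Then

$$1\le K\|(I-A)z\|^2\le Kz^T(I-A)z\le K(1-a/5).\qquad\square$$

For blocks of $\ell$ points, $a\le m\ell\max_ia_{ii}$. Thus unknown dependence within blocks has little effect on the leading constant when this product is small. At the other extreme, periodic Gaussian errors with an arbitrary spectrum are sign-symmetric with respect to the Fourier basis. For a convolution problem these blocks give $a=\|A(\lambda_0)\|$, which is near 1 for small $\lambda_0$. The theorem then expresses the familiar confounding of trend and correlation [11].

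### 4.2 Necessity of the remainder

A remainder proportional to $m$ is needed in general, even when the error distribution is known. The proof is a standard two-point argument.

**Theorem 4.2** *Let $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma$ known. Let $\Psi(\lambda)\ge0$ be functions of $\varepsilon$, with $\Psi(\infty)=0$. Suppose that, for every $f_0$, a rule satisfies $R(\hat\lambda)\le\min_\Lambda\{KR(\lambda)+\Psi(\lambda)\}$ with probability at least $1-e^{-m/4}$. Then, whenever $\lambda\in\Lambda$ and $\bar\lambda_i\ge2\sqrt K\lambda$,*

$$K\sigma^2\operatorname{tr}T_\lambda^2+E\Psi(\lambda)\ge m\sigma^2\bar\lambda_i^{-\nu}/32.$$

**Proof.** For $g=0$ we must have $\Pr(\hat\lambda\ne\infty)\le e^{-m/4}$. Take $g=\sigma\sqrt{m/8}\,\phi_i$. The likelihood ratio has second moment $e^{m/8}$, so the Cauchy–Schwarz inequality gives $\Pr(\hat\lambda\ne\infty)\le e^{-m/16}<0.35$ for this $g$.

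With probability at least $1/2$, the variable $KR(\lambda)+\Psi(\lambda)$ is at most twice its mean. Since $e^{-m/4}<0.02$, this event, the assumed inequality and $\hat\lambda=\infty$ occur together with positive probability. Therefore

$$R(\infty)\le2K(\lambda/\bar\lambda_i)^2R(\infty)+2K\sigma^2\operatorname{tr}T_\lambda^2+2E\Psi(\lambda).$$

The result follows because $R(\infty)=m\sigma^2\bar\lambda_i^{-\nu}/8$. $\square$

To compare this with (3.11), consider case (b) of Corollary 3.1 with these errors. We have $\|\Gamma\|\le\sigma^2\|T\|^2+\|T\operatorname{diag}(\varepsilon_i^2-\sigma^2)T\|_F$, and so

$$E\omega(\lambda)^2\le m\sigma^2\big(\lambda^{-\nu}+\sqrt{2/n}\,\operatorname{tr}T^2\big).$$

If $\nu=1$ and the eigenvalues decay geometrically, then $\operatorname{tr}T^2$ is of order $1/\lambda$ for $\lambda$ inside the spectrum. For fixed $K$ and $\delta$ and large $m$, the upper and lower bounds on the remainder then both have order $m\sigma^2/\lambda$.

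The second term of $H_h$ in (3.1) was absorbed in Corollary 3.1. In the solution norm this cannot be done for all designs, however small the leverage.

**Theorem 4.3** *Let $\nu=1$, let the blocks be single points, and let $K,K'>0$. For every even $n$ there are a design and a set $\Lambda=\{\lambda,\infty\}$ with $a\le4m/n$ for which no rule satisfies (4.1), with probability at least $0.9$, for all $f_0$ and all independent symmetric errors.*

**Proof.** Let $n=2k$, and let $e_1,\mathbf 1\in\mathbb R^k$ be the first unit vector and the vector of ones. The vectors

$$z_1=(e_1-k^{-1}\mathbf 1,\ \mathbf 1),\qquad z_2=(k^{-1}\mathbf 1,\ 0)$$

are orthogonal. Take a design with eigenvalue $t$ on $z_1$, eigenvalue 1 on $z_2$, and all other eigenvalues zero. Then $a_{ii}\le2/k$. Choose $\lambda$ with $K\lambda^2<1$. Let $\zeta\sim N(0,\sigma^2I_k)$, with $\sigma$ so large that the total variation distance between the laws of $\zeta$ and $\zeta+\mathbf 1$ is at most $0.1$.

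Suppose such a rule exists. For $g=0$ and $\varepsilon=(\pm e_1,\zeta)$, with a random sign, it must select $\infty$ with probability at least $0.9$. Hence it does so with probability at least $0.7$ when $g=z_1+z_2=(e_1,\mathbf 1)$ and $\varepsilon=(0,\zeta)$.

In the second case $R(\infty)\ge\|z_2\|^2$. The errors vanish on the support of $z_2$, so as $t\to\infty$ we have $\omega(\lambda)\to0$ and $R(\lambda)\to\lambda^2(1+\lambda)^{-2}\|z_2\|^2$ almost surely. This contradicts (4.1) for large $t$. $\square$

## 5 Asymptotic optimality for correlated errors

We now show that, for regular problems, ICV needs neither symmetry nor independence between blocks. The following conditions are assumed for all $n$, with fixed constants $c_1,c_2>0$ and $p>1$. Let $I_n=[n^{1/4-p},n^{-1/4}]$. For large $n$ this interval contains the optimal parameters discussed in [14], whose orders range from $n^{-p/(p+1)}$ to $n^{-p/(3p+1)}$.

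**Condition C1.** The dimension of $\ker P$ is bounded, and $c_1i^{-p}\le\bar\lambda_i\le c_2i^{-p}$ for all $i$.

**Condition C2.** $\max_ia_{ii}(\lambda)\le c_2n^{-1}\lambda^{-1/p}$ for $\lambda\in I_n$.

**Condition C3.** $\varepsilon=\Theta\eta$, where the $\eta_j$ are independent with mean 0, variance 1 and fourth moments at most $c_2$. The covariance matrix $[\sigma_{ij}]=\Theta\Theta^T$ satisfies $\Theta\Theta^T\succeq c_1I$ and $\max_i\sum_j(1+|i-j|)|\sigma_{ij}|\le c_2$.

Condition C2 follows from C1 if $A(\lambda)$ is circulant. The rule does not use $\Theta$, $c_1$ or $c_2$.

**Theorem 5.1** *Assume Conditions C1–C3 and let $\nu\in[0,1]$. Take $\delta=1/\log n$, $m=\lceil\log n\rceil$, and blocks of $\ell=\lceil\log^5n\rceil$ consecutive points, the last possibly shorter. Let $\Lambda$ consist of the points $n^{-1/4}(1+\delta)^{-j}$ in $I_n$. Then, with probability tending to 1 uniformly in $f_0\in W$, the ICV estimate satisfies*

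$$\frac{R(\hat\lambda)}{\min_{\lambda\in I_n}R(\lambda)}\le1+\frac{C}{\log n}.$$

**Proof.** In this proof, constants may depend on $c_1$, $c_2$ and $p$. Call an event *likely* if it fails with probability $O(n^{-c})$ for some $c>0$, uniformly in $\lambda$ and $f_0$. Since $M=O(\log^2n)$, all the likely events below hold together with probability tending to 1.

For $\lambda\in\Lambda$, put $\kappa=\lambda^{-1/p}$ and $V=\lambda^{-\nu}\kappa$. Both $1/\kappa$ and $\kappa/n$ are at most $n^{-1/(4p)}$. By C2, $a\le c_2m\ell n^{-1/(4p)}$, which is at most $\delta^4$ for large $n$. From C1, C2 and (3.7),

$$cV\le\operatorname{tr}T^2\le CV,\qquad \max_i(T^2)_{ii}\le CV/n,\qquad \|T\|^2\le2V/\kappa.$$

The lower bound uses the indices between $\kappa/2$ and $\kappa$. It follows that $\operatorname{tr}T^4\le CV^2/\kappa$. By C3, $\|\Theta\|^2\le c_2$, and so $\operatorname{var}(\varepsilon^TY\varepsilon)\le C\|Y\|_F^2$ for every matrix $Y$.

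Write $Y^\circ=\sum_k\Pi_kY\Pi_k$. Th variable $v=\varepsilon^T(T^2)^\circ\varepsilon$ has mean at least $cV$ and variance at most $CV^2/\kappa$. By Chebyshev's inequality, it is likely that $v\ge cV$, with a smaller $c$.

Let $Y=T^2$ or $Y=(\delta/2)S^2$. Then $0\preceq Y\preceq T^2$, so all entries of $Y$ are at most $CV/n$ in modulus. If $i$ is at distance $t$ from the nearest index outside its block, the sum of $|\sigma_{ij}|$ over $j$ outside the block is at most $c_2/t$. Therefore

$$|E\varepsilon^T(Y-Y^\circ)\varepsilon|\le CV\ell^{-1}\log\ell=o(\delta^4V).$$

The variance is at most $CV^2/\kappa$. So it is likely that $|\varepsilon^T(Y-Y^\circ)\varepsilon|\le\delta^4v=s^2$, which implies the first two lines of (3.4).

The other two lines are likely by Markov's inequality, because

$$E\,d\|G\varepsilon\|^2\le CaV,\qquad E(w^TT\varepsilon)^2\le C\|w\|^2V/\kappa.$$

It remains to bound the remainder. We have $E\,d\rho(\varepsilon)^2\le36md\,E\tau(G,\varepsilon)^2\le CmaV$. The Gram matrix of the vectors $T\Pi_k\varepsilon$ has entries $\Gamma_{jk}=\varepsilon^T\Pi_jT^2\Pi_k\varepsilon$. The variance and squared mean of $\Gamma_{jk}$ are each at most $C\ell\|\Pi_jT^2\Pi_k\|_F^2$. Hence

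$$E\omega^4\le m^2E\|\Gamma\|_F^2\le Cm^2\ell V^2/\kappa.$$

It is therefore likely that $H_\lambda(\varepsilon)^2\le\delta^4v$, and then also $\omega^2\le\delta^4Q$.

Every $\lambda\in I_n$ lies in $[\lambda'/(1+\delta),\lambda']$ for some $\lambda'\in\Lambda$. On the intersection of the events above, (3.5) and (3.12) give

$$R(\hat\lambda)\le(1+C\delta)Q(\lambda')\le(1+C\delta)^2R(\lambda).\qquad\square$$

## References

[1] D. W. K. Andrews, Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, *J. Econometrics* 47 (1991) 359–377.

[2] S. Arlot, Model selection by resampling penalization, *Electron. J. Stat.* 3 (2009) 557–624.

[3] S. Arlot, G. Blanchard and E. Roquain, Some nonasymptotic results on resampling in high dimension, I: Confidence regions, *Ann. Statist.* 38 (2010) 51–82.

[4] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* 24 (1984) 181–182.

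[5] L. Cavalier and Yu. Golubev, Risk hull method and regularization by projections of ill-posed inverse problems, *Ann. Statist.* 34 (2006) 1653–1677.

[6] L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov, Oracle inequalities for inverse problems, *Ann. Statist.* 30 (2002) 843–874.

[7] R. D. Cook, Assessment of local influence, *J. Roy. Statist. Soc. B* 48 (1986) 133–169.

[8] S. J. Dilworth and S. J. Montgomery-Smith, The distribution of vector-valued Rademacher series, *Ann. Probab.* 21 (1993) 2046–2052.

[9] Yu. Golubev, On universal oracle inequalities related to high-dimensional linear models, *Ann. Statist.* 38 (2010) 2751–2780.

[10] Yu. Golubev, Adaptive spectral regularizations of high dimensional linear models, arXiv:1112.5890 (2011).

[11] J. D. Hart, Kernel regression estimation with time series errors, *J. Roy. Statist. Soc. B* 53 (1991) 173–187.

[12] S. Kindermann and A. Neubauer, On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization, *Inverse Probl. Imaging* 2 (2008) 291–299.

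[13] K.-C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist.* 14 (1986) 1101–1112.

[14] M. A. Lukas, Strong robust generalized cross-validation for choosing the regularization parameter, *Inverse Problems* 24 (2008) 034006.

[15] M. A. Lukas, Robust GCV choice of the regularization parameter for correlated data, *J. Integral Equations Appl.* 22 (2010) 519–547.

[16] V. Spokoiny and N. Willrich, Bootstrap tuning in Gaussian ordered model selection, *Ann. Statist.* 47 (2019) 1351–1380.

[17] M. Talagrand, An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities, *Proc. Amer. Math. Soc.* 104 (1988) 905–909.

[18] H. White, A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity, *Econometrica* 48 (1980) 817–838.

[19] G. Xu and J. Z. Huang, Asymptotic optimality and efficient computation of the leave-subject-out cross-validation, *Ann. Statist.* 40 (2012) 3003–3030.
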